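# One Attention Weight Is Enough: A Short Proof That Incidence-Graph Transformers Realize the Common-Neighbor Heuristics at Fixed Graph Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Tien & Stevens (2026) prove that an unmasked transformer over incidence walk encodings approximates any finite family of degree-weighted common-neighbor scores. Their theorem holds in real arithmetic, on graphs of a fixed size, when the tokens cover the common neighbors. Its proof applies universal approximation twice, carries an error through a division, and removes the normalization by a limit. We prove the theorem under the same hypotheses without these steps. The attention that the query edge pays to itself reveals the softmax denominator, and a suitably scaled denominator identifies the whole multiset of tokens. The feed-forward layer then looks up the answer. Both steps follow from one fact: a finite sum of terms with different decay rates is dominated by its slowest term. The proof cites no approximation theorem and gives zero error with one block and one head, at one hidden unit per possible multiset. For either of the theorem's two coverage conditions, a second block brings this down to $O(n^2)$ hidden units on $n$ vertices, at any prescribed positive error.

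## 1 Introduction

The classical link predictors count the common neighbors of a pair of vertices, each weighted by a function of its degree (Adamic & Adar, 2003; Zhou et al., 2009). A neural predictor meant to replace them should be able to compute them. Tien & Stevens (2026) establish this for Vephormer, a transformer whose tokens are the vertices and edges around the pair, each carrying random-walk probabilities. Fix the number of vertices and finitely many weights, and keep tokens that cover the common neighbors. Their *transformer realization theorem* says that a wide enough model, in real arithmetic, then approximates all the scores to any accuracy. It is Theorem 6, the only theorem, of the manuscript we follow, and Theorem 7 of the arXiv version.

**Three approximations.** The scores are sums, and attention returns averages. The original proof therefore approximates each token's contribution and a marker of the query edge, averages both, and approximates the ratio of the two averages. A third approximation adapts this to the architecture: a large constant coordinate makes the normalization nearly linear and the gated layer nearly an ordinary one. The three errors must then be controlled together.

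**The denominator is already a sum.** Softmax divides by a sum over all tokens. If only the query edge has a nonzero value, the head's output at that token is a known quantity divided by this sum. With suitably scaled keys, different multisets of tokens have different sums. So there is no contribution to compute before attention and no token count to divide out after it.

**One lemma serves both layers.** At a fixed graph size there are finitely many inputs, so it remains to fit a finite table. The lemma that separates sums of exponentials also shows that gated units span all functions on that table. It is stated for normalized vectors, so the normalization needs no estimate.

This paper gives two results, both at fixed graph size and in real arithmetic.

- **A self-contained proof of the realization theorem**, with zero error, one block, and one head (Theorem 4). It consists of Sections 3.2 and 4 and the calculation in Appendix A.
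- **A size bound from the same lemma.** Under either fixed coverage condition, two blocks and $O(n^2)$ hidden units reach any positive error (Proposition 5). The theorem does not depend on this bound.

## 2 Background

The setting is that of Tien & Stevens (2026).

**Graphs and scores.** Let $G$ be a simple undirected graph on $\{1,\dots,n\}$. A query is a pair $(u,v)$ of distinct vertices, and $G^+$ is $G$ with the query edge $e_{uv}=\{u,v\}$ present. The degrees $d_c$ and the walk operator $P=D^{-1}A$ are always those of $G^+$, with zero rows at isolated vertices. Let $N_{uv}$ be the set of common neighbors of $u$ and $v$. For a real weight function $f$, put

$$h_f(u,v)=\sum_{c\in N_{uv}}f(d_c).$$

The query edge changes neither $N_{uv}$ nor the degrees in this sum. The weights $1$, $1/\log d$, and $1/d$ give the common-neighbor count, Adamic–Adar, and resource allocation (RA).

**Tokens.** An *instance* consists of a graph, a query, and a set of vertices and edges of $G^+$, its tokens, that includes $u$, $v$, and $e_{uv}$. The other tokens are the context. An instance is *covering* if at least one of the following holds:

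- (a) every $c\in N_{uv}$ is a token;
- (b) for every $c\in N_{uv}$, both $\{u,c\}$ and $\{v,c\}$ are tokens.

For fixed $n$ there are finitely many instances.

**Encodings.** For $t\in\{u,v\}$, a vertex $c$ and an edge $e=\{c,c'\}$ have the returns and relative probabilities

$$
\begin{aligned}
r_k(c)&=(P^k)_{cc}, & \rho_k(c,t)&=(P^k)_{ct},\\
r_k(e)&=(P^k)_{cc'}/d_{c'}, & \rho_k(e,t)&=\tfrac12\big((P^k)_{ct}+(P^k)_{c't}\big).
\end{aligned}\tag{1}
$$

The edge's return is well defined because $P^kD^{-1}$ is symmetric. These are the numbers the model is given, and we do not need their interpretation as a walk on the incidence graph.

The depths range over fixed finite windows, which contain $1,2$ for the returns and $0,1$ for the relative probabilities. A token's two relative sequences are sorted lexicographically. We write $(\alpha_k)$ for the larger and $(\beta_k)$ for the smaller. Each coordinate then passes through a fixed injective preprocessing map, which may depend on the class, vertex or edge. The original's logarithmic rescaling and standardization are such maps. A token's *row*, in $\mathbb R^p$, is a bit for its class followed by these coordinates.

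**The transformer.** A token's input $x(\tau)\in\mathbb R^w$ is a class embedding plus a class-specific linear projection of its coordinates. It can thus be any affine function of the row on each class. We set attribute projections to zero and normalization gains to one. RMS normalization, with a fixed $\eta\ge0$, is

$$\hat x=\frac{x}{\sqrt{\eta+\|x\|^2/w}},\qquad \hat 0=0.$$

A pre-norm block with one head applies unmasked attention and then a gated feed-forward layer:

$$y(\tau)=x(\tau)+\sum_{\tau'}\operatorname{softmax}_{\tau'}\!\big(\langle W_Q\hat x(\tau),W_K\hat x(\tau')\rangle\big)\,W_OW_V\hat x(\tau'),\tag{2}$$

$$z=y+\sum_j\langle a_j,\hat y\rangle\,\sigma\big(\langle b_j,\hat y\rangle\big)\,o_j.\tag{3}$$

Here $\sigma(\theta)=\theta/(1+e^{-\theta})$ is the SiLU, and $a_j,b_j,o_j\in\mathbb R^w$ are the weights of hidden unit $j$. The usual scaling of the logits is absorbed in $W_K$. The output is a linear head applied to $\hat z(e_{uv})$ after the last block. The model has no node identifiers, attention bias, or token count as input.

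## 3 Two ingredients: the rows and the slowest term

### 3.1 The rows mark the query and determine the scores

**Proposition 1 (What the rows determine).**

*(i) $\beta_0=1/2$ at $e_{uv}$, and $\beta_0=0$ at every other token.*

*(ii) $\mathrm{RA}(u,v)=r_2(e_{uv})/r_1(e_{uv})$.*

*(iii) Two covering instances with the same multiset of rows have the same $h_f$ for every $f$.*

In words, a token's row tells whether it belongs to a common neighbor and, if so, of what degree. The underlying identities are those of Tien & Stevens (2026). Appendix A derives them from (1), and nothing else about graphs is used in the theorem.

### 3.2 The slowest term cannot be cancelled

**Lemma 2 (Slowest decay).** *Let $Y\subset\mathbb R^w$ be a finite set of vectors with first coordinate $1$. There is a linear functional $\pi$ such that, for $g\in\{\exp,\sigma\}$ and every nonzero $\gamma\in\mathbb R^Y$,*

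$$\sum_{y\in Y}\gamma_y\,g\big(-s\,\pi(\hat y)\big)\neq0\quad\text{for all sufficiently large }s.$$

*Proof.* Since $\hat y_1>0$ and $y=\hat y/\hat y_1$, the vectors $\hat y$ are distinct. The functionals positive on all of them form a nonempty open set, which finitely many hyperplanes cannot cover. So we may choose $\pi$ with the values $\pi(\hat y)$ positive and distinct.

For $0<\theta<\theta'$, the ratio $g(-s\theta')/g(-s\theta)$ is

$$e^{-s(\theta'-\theta)}\qquad\text{or}\qquad\frac{\theta'(1+e^{s\theta})}{\theta\,(1+e^{s\theta'})},$$

and tends to $0$ as $s\to\infty$. Among the $y$ with $\gamma_y\ne0$, take the one with least $\pi(\hat y)$. The sum divided by $g(-s\pi(\hat y))$ tends to $\gamma_y\neq0$. □

**Corollary 3 (The gated layer is a table).** *For such a set $Y$, the layer (3) with $|Y|$ hidden units realizes any prescribed map $z:Y\to\mathbb R^w$.*

*Proof.* For each $s$, the function $y\mapsto\hat y_1\,\sigma(-s\pi(\hat y))$ is a hidden unit. By Lemma 2, applied to the coefficients $\gamma_y\hat y_1$, no nonzero $\gamma\in\mathbb R^Y$ is orthogonal to all these functions. Hence $|Y|$ of them form a basis of $\mathbb R^Y$. Expanding each coordinate of $z(y)-y$ in that basis gives the vectors $o_j$. □

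## 4 Exact realization: one block and one head

**Theorem 4 (Exact transformer realization).** *Fix $n$, the windows, the preprocessing, and a finite set $\mathcal F$ of weights, and let $w\ge\max(p+3,\,|\mathcal F|+1)$. In real arithmetic, some transformer of Section 2 with width $w$, one block, one head, and finitely many hidden units outputs exactly $(h_f(u,v))_{f\in\mathcal F}$ on every covering instance. For RA alone, the same holds on all instances, including those with no context.*

Attention gives different multisets of rows different states at the query edge, and the feed-forward layer sends each state to its scores. Like the original, this is a statement about representability and makes no claim about training or finite precision.

*Proof.* Let $h$ be the vector of scores to be computed. In both cases of the theorem, Proposition 1 shows that the multiset of rows determines $h$.

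**Input.** Let $q(\tau)$ be $1$ at $e_{uv}$ and $0$ elsewhere. It vanishes on vertex tokens. On edge tokens it is an affine function of the preprocessed $\beta_0$, which takes one value at $e_{uv}$ and one other value elsewhere. So we may take

$$x(\tau)=\big(1,\ q(\tau),\ \mathrm{row}(\tau),\ 0,\dots,0\big),$$

with at least one trailing zero. Let $X$ be the finite set of these vectors over all instances. For a given instance, let $x^*=x(e_{uv})$, and let $\mu(x)$ count the tokens with input $x$. Then $\mu$ determines $h$.

**Attention.** Take $\pi$ from Lemma 2 for $X$. Give the head the scalar query $\hat x_1$, key $-s\pi(\hat x)$, and value $\hat x_2$, and let it write to the last coordinate. Only the query edge has a nonzero value. With $\lambda=\hat x^*_1=\hat x^*_2>0$, its state after (2) is

$$y=x^*+\Big(0,\dots,0,\ \frac{\lambda\,e^{-s\lambda\pi(\hat x^*)}}{Z}\Big),\qquad Z=\sum_{x\in X}\mu(x)\,e^{-s\lambda\pi(\hat x)}.\tag{4}$$

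Consider two instances with $\mu\ne\mu'$. If their vectors $x^*$ differ, their states differ in the first $w-1$ coordinates. Otherwise they share $\lambda$ and the positive numerator in (4), and Lemma 2 with $\gamma=\mu-\mu'$ gives $Z\ne Z'$ for all large $s$. There are finitely many pairs of instances, so one $s$ serves them all. For this $s$ the state $y$ determines $\mu$, and we may write $h=h(y)$.

**Output.** The states $y$ form a finite set with first coordinate $1$. Choose $R>\max_y\|h(y)\|$, and use Corollary 3 to send $y$ to

$$z(y)=\Big(h(y),\ \sqrt{R^2-\|h(y)\|^2},\ 0,\dots,0\Big).$$

Every $z(y)$ has norm $R$, so the final normalization divides by the constant $\sqrt{\eta+R^2/w}$. The linear head multiplies the first $|\mathcal F|$ coordinates by that constant and returns $h$. □

**The original theorem follows in full.** Zero error meets every tolerance $\epsilon>0$, and one row of the linear head is a scalar head for any one score. Extra attention heads, hidden units, and blocks are switched off by zero output weights. The construction uses one hidden unit per multiset of rows, a number independent of $w$. An architecture whose hidden width is a fixed multiple of $w$ is therefore covered by taking $w$ large.

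**Other scores need no further construction.** The proof uses only that the multiset of rows determines the target. The endpoints are the vertex tokens with $\alpha_0=1$, and they have $\beta_1=1/d_t$. So the theorem also holds for any function of the common-neighbor count and the unordered endpoint degrees. This includes the Jaccard, Salton, Sørensen, and preferential-attachment scores, to which Tien & Stevens (2026) extend their result.

## 5 Size: a second block makes the table quadratic

The original theorem states no bound on the width, and we claim no polynomial bound for Theorem 4. Corollary 3 does give one if it tabulates single tokens instead of whole multisets.

**Proposition 5 (Quadratically many units).** *In the setting of Theorem 4, fix one of the conditions (a) and (b), and let $w\ge\max(7,\,|\mathcal F|+2)$. For every $\epsilon>0$, some two-block transformer of width $w$ with $O(n^2)$ hidden units computes every $h_f$, $f\in\mathcal F$, to within $\epsilon$ on all instances satisfying that condition. The implied constant is absolute.*

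This construction keeps the uniform average of the original proof and lets the final normalization divide out the token count (Appendix B). Only the size of the weights depends on $\epsilon$.

## 6 Related work

**The realization theorem.** The only earlier proof we know is that of Tien & Stevens (2026), which rests on the universal approximation theorem of Leshno et al. (1993). We take from it the walk identities, the depth-zero marker of the query edge, the finiteness of the domain, and the constant coordinate fed to the gate's linear branch. The two-step walk formula for RA is older (Liu & Lü, 2010). What we replace is the construction of the network and all of its error analysis.

**Separating inputs, then looking them up.** This plan is the contextual mapping of Yun et al. (2020). The closest result to ours is that of Kajitsuka & Sato (2024), who carry it out with one rank-one softmax head. They omit normalization and treat sequences of a fixed length, with repeated tokens either excluded or told apart by positional encodings. Madden et al. (2024) prove attention injective with positional embeddings. Furuya et al. (2026) separate token–position distributions by derivatives of the log-denominator and conclude by Stone–Weierstrass. In our setting there are no positions, and repeated rows are exactly what must be counted.

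**Counting with attention.** An attention average cannot distinguish proportional multisets (Zhang & Xie, 2020). Reading a reciprocal count from the weight on one marked token is a known remedy (Weiss et al., 2021; Yehudai et al., 2024). It is also known that sums of exponentials, or of other nonpolynomial analytic activations, can encode multisets injectively (Xu et al., 2019; Amir et al., 2023). Equation (4) combines these two ideas. Cancelling a common factor by normalization, as in Proposition 5, is the idea behind the layer-norm hash of Merrill & Sabharwal (2024).

**Finite interpolation.** Fitting a finite set with one hidden unit per point is classical (Pinkus, 1999, Section 5), and so is proving it by sending the weights to infinity (Huang & Babri, 1998). Corollary 3 is the version for a bias-free gated layer behind RMS normalization.

## 7 Conclusion

At fixed graph size and in real arithmetic, the realization theorem needs two facts about the encodings: one coordinate marks the query edge, and the rows of a covering instance determine the scores. The rest is one dominant-term argument, applied once to the softmax and once to the gate. It remains open here how small a model suffices when the weights and the precision are bounded.

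## AI use statement

This paper and its proofs were written by an AI model. The proofs have not been machine-checked.

## Reproducibility statement

There are no experiments. Section 2 defines the model, and no proof relies on a cited result.

## A Reading the rows

*Proof of Proposition 1.* The preprocessing is injective, so a row determines its raw coordinates.

(i) We have $\beta_0=\min(\rho_0(\tau,u),\rho_0(\tau,v))$. This is nonzero only for an edge containing both $u$ and $v$, where it is $1/2$.

(ii) By (1), $r_1(e_{uv})=1/(d_ud_v)$ and $r_2(e_{uv})=\sum_{c\in N_{uv}}1/(d_ud_cd_v)$.

(iii) A vertex token $c$ is a common neighbor exactly when $\alpha_1\beta_1=P_{cu}P_{cv}>0$, and then $\alpha_1=1/d_c$. An edge token has the form $\{t,c\}$, with $t\in\{u,v\}$ and $c\notin\{u,v\}$, exactly when $(\alpha_0,\beta_0)=(1/2,0)$. Then $\alpha$ is the sequence toward $t$, and

$$2\alpha_1=\frac1{d_c},\qquad r_1=\frac1{d_td_c},\qquad 2\beta_1=\frac1{d_t}+\frac{[c\in N_{uv}]}{d_c},$$

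where $[\cdot]$ is the indicator. These give, in turn, $d_c$, $d_t$, and whether $c\in N_{uv}$.

For each $j$, the multiset of rows therefore determines two counts: the number $V_j$ of vertex tokens that are common neighbors of degree $j$, and the number $E_j$ of edge tokens joining $u$ or $v$ to such a neighbor. Both $V_j$ and $E_j/2$ are at most the number of common neighbors of degree $j$. The first equals that number under (a), and the second under (b). Hence on every covering instance

$$h_f(u,v)=\sum_{j=2}^{n-1}f(j)\,\max(V_j,\,E_j/2).\qquad\square$$

## B The two-block construction

*Proof of Proposition 5.* Let a token's input consist of the constant $1$, its class bit, and its preprocessed $\alpha_0,\beta_0,\alpha_1,\beta_1,r_1$, padded with zeros. By (1), this vector depends only on the class, the degrees of the token's one or two vertices, and whether each of them equals or is adjacent to $u$ and to $v$. So it takes $O(n^2)$ values.

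**The first block.** Define $\phi(\tau)\in\mathbb R^{\mathcal F}$ as follows. Under (a), it is $(f(d_c))_f$ on the vertex token of each $c\in N_{uv}$. Under (b), it is $(f(d_c)/2)_f$ on $\{u,c\}$ and $\{v,c\}$ for each $c\in N_{uv}$. It is zero on all other tokens. Then $\sum_\tau\phi(\tau)=h$ and $\sum_\tau q(\tau)=1$, and Appendix A shows that $\phi$ and $q$ are functions of the input.

Switch off the first attention layer. By Corollary 3, $O(n^2)$ hidden units send each token to

$$x'(\tau)=\Big(\phi(\tau),\ q(\tau),\ \sqrt{R^2-\|\phi(\tau)\|^2-q(\tau)^2},\ 0,\dots,0\Big),$$

for a fixed, sufficiently large $R$.

**The second block.** Every token now has norm $R$, so normalization is a constant factor, which the value map absorbs. Set the logits to zero, let each token contribute $(M\phi,M^2q,0,\dots,0)$ to the average, and switch off the feed-forward layer. On an instance with $\ell$ tokens, the query edge ends at

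$$z=x'(e_{uv})+\frac1\ell\big(Mh,\ M^2,\ 0,\dots,0\big).$$

Let the linear head multiply the first $|\mathcal F|$ coordinates of $\hat z$ by $M/\sqrt w$. Since $\phi(e_{uv})=0$, the output is

$$h\cdot\frac{M^2/\ell}{\sqrt{w\eta+\|z\|^2}}.$$

As $M\to\infty$ we have $\ell\|z\|/M^2\to1$, so the output tends to $h$. There are finitely many instances, so one $M$ gives error at most $\epsilon$ on all of them. □
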